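\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Compactly Generated Open Semigroups\\ in Reductive Groups over Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the group of rational points of a connected reductive group over a non-Archimedean local field, and let $\Sigma\subset G$ be non-empty, compact and open. We prove that every element of $\Sigma^n$ can be reached, in the same time $n$, by a piecewise periodic control with a bounded number of switches. It follows that the semigroup generated by $\Sigma$ is described in Cartan coordinates by finitely many linear inequalities and congruences. In characteristic zero it is semialgebraic. As consequences, the series $\sum\vol(\Sigma^n)t^n$ is rational and the joint spectrum of $\Sigma$ is a rational polytope. Finally, for $d\geq3$, a finitely generated subsemigroup of $\SL_d(\QQ)$ that contains a finite-index subgroup of $\SL_d(\ZZ)$ is a product of finitely many cyclic monoids and has decidable membership problem.
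\end{abstract}

\tableofcontents

\section{Semigroups and Reachable Sets}

A basic question of control theory on a group asks which elements can be reached with a given set of controls, and in how many steps. We answer it for compact open sets of controls in reductive groups over local fields. A few notions are needed to state the answer.

A \textbf{local field} is always non-Archimedean, of any characteristic. Throughout,
\[
G=\mathbf{G}_1(k_1)\times\cdots\times\mathbf{G}_e(k_e),
\]
where $\mathbf{G}_i$ is a connected reductive group over a local field $k_i$. In each factor we fix a maximal split torus and a uniformizer $\varpi$. The values $\chi(\varpi)$ of the cocharacters $\chi$ of these tori generate a discrete subgroup $\Lambda\simeq\ZZ^r$. For $\operatorname{GL}_d(k)$ it consists of the diagonal matrices whose entries are powers of $\varpi$. We write $\langle X\rangle=\bigcup_{n\geq1}X^n$ for the semigroup generated by $X$, and $y^{\NN}=\{y^n:n\geq0\}$.

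A subset of $\ZZ^r$ is a \textbf{Presburger set} if it is a finite Boolean combination of sets defined by integral affine inequalities and congruences.

\begin{definition}
The \textbf{reachable sets} of $G$ form the smallest family that contains the compact open sets and is closed under the operations $X\cup Y$, $XY$ and $\langle X\rangle$.

A subset of $G$ is \textbf{semilinear} if it is a finite union of sets $CLC'$, where $C,C'\subset G$ are compact and open and $L\subset\Lambda$ is a Presburger set.
\end{definition}

An open semigroup $\mathcal{S}$ generated by a compact set is reachable, since that set lies in a compact open subset of $\mathcal{S}$. Our main result describes all such semigroups.

\begin{theorem}\label{main}
For a subset $X\subset G$ the following are equivalent:
\begin{enumerate}
\item $X$ is reachable;
\item $X$ is semilinear;
\item $X$ is bi-invariant under a compact open subgroup, and $\{s\in\Lambda:csc'\in X\}$ is a Presburger set for all $c,c'\in G$.
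\end{enumerate}
If $G=\mathbf{G}(k)$ with $k$ a finite extension of $\QQ_p$, they are also equivalent to:
\begin{enumerate}
\item[4.] $X$ is semialgebraic and bi-invariant under a compact open subgroup.
\end{enumerate}
\end{theorem}

In particular, intersections and complements of reachable sets are reachable. The theorem rests on the following normal form for trajectories.

\begin{theorem}[Bounded switching]\label{switch}
Let $\Sigma\subset G$ be compact and open. There are an integer $h$ and a finite set $\mathcal{Y}$ of elements $y\in\Sigma^{\ell(y)}$, $\ell(y)\geq1$, each conjugate to an element of $\Lambda$, with the following property. For every $n\geq1$, every $g\in\Sigma^n$ is a product of at most $h$ factors, each of which is an element of $\Sigma$ or a power $y^t$ with $y\in\mathcal{Y}$, $t\geq1$. If these factors are given the durations $1$ and $t\ell(y)$, the total duration is $n$.
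\end{theorem}

We denote by $\kappa:G\to\Lambda\otimes\mathbb{R}$ the Cartan projection and by $\vol$ a Haar measure.

\begin{corollary}\label{growth}
Let $\Sigma\subset G$ be non-empty, compact and open.
\begin{enumerate}
\item For all $c,c'\in G$, the set $\{(s,n)\in\Lambda\times\ZZ_{\geq1}:csc'\in\Sigma^n\}$ is Presburger.
\item The series $\sum_{n\geq1}\vol(\Sigma^n)t^n$ is a rational function. In particular, every connected locally finite graph on which $G$ acts vertex-transitively with compact open stabilizers has rational growth series.
\item There is a convex polytope $J$ with vertices in $\Lambda\otimes\QQ$ such that the Hausdorff distance between $\kappa(\Sigma^n)$ and $nJ$ is bounded.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{arith}
Let $\Gamma\subset\SL_d(\ZZ)$, $d\geq2$, be the principal congruence subgroup of some level. Let $\mathcal{S}$ be the semigroup generated by $\Gamma$ and finitely many matrices $g_1,\dots,g_b\in\SL_d(\QQ)$.
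\begin{enumerate}
\item If $d\geq3$, then $\mathcal{S}=\gamma_1^{\NN}\gamma_2^{\NN}\cdots\gamma_l^{\NN}$ for some $\gamma_1,\dots,\gamma_l\in\mathcal{S}$.
\item There is an algorithm which, given the level, the $g_t$ and $g\in\SL_d(\QQ)$, decides whether $g\in\mathcal{S}$.
\end{enumerate}
\end{corollary}

For $d\geq3$ every finite-index subgroup of $\SL_d(\ZZ)$ contains a principal congruence subgroup \cite{BLS}. The corollary then covers all finitely generated subsemigroups of $\SL_d(\QQ)$ that contain such a subgroup.

\medskip

For real semisimple groups, San Martin and Tonelli \cite{ST} studied semigroups with interior points through their control sets on flag manifolds. Firer and Miranda \cite{FM} brought this program to local fields, and their paper is our starting point. Control sets record the dynamics of a semigroup at infinity, but they do not determine the semigroup. Here the action on the flag manifold is used to describe the semigroup itself. No result of \cite{FM} enters the proofs.

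When $G$ is a split torus, the equivalence of (1), (2) and (3) is the theory of rational subsets of abelian groups \cite{GS,ES}. For a fixed number of factors, Laskowski \cite{La} obtained a Presburger description of the non-vanishing of the structure constants of spherical Hecke rings, and Kapovich and Millson \cite{KM} proved the analogue for tensor products. The difficulty for semigroups is that the number of factors is unbounded.

The earlier results known to us on the powers of a general $\Sigma$ are asymptotic. Abels and Margulis \cite{AM} describe word metrics on reductive groups up to a bounded error. The limit of $\frac1n\kappa(\Sigma^n)$ is the \textbf{joint spectrum} of Breuillard and Sert \cite{BS}. They note that it exists and is convex over local fields too, and they give a finite subset of $\SL_2(\mathbb{R})^2$ for which it is not a polygon. Over ultrametric fields the joint spectral radius is attained by a finite product \cite{Br}.

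Among discrete groups, rational growth for every generating set is known for virtually abelian groups, hyperbolic groups and the Heisenberg group; see \cite{Ben,DS}. Corollary \ref{arith}(1) extends to semigroups the bounded generation theorem of Carter and Keller \cite{CK}, which we use in its proof. For $d=2$, Diekert, Potapov and Semukhin \cite{DPS} decide membership in a different class of sets, the flat rational subsets of $\operatorname{GL}_2(\QQ)$.

Two ideas are borrowed from the theory of polynomial identities. The passage from an identity to a permutation property of supports is due to Restivo and Reutenauer \cite{RR}. Lemma \ref{pump} adapts Belov's pumping procedure for Shirshov's height theorem; see \cite{BR}. That procedure collects powers which are already present in a product. The main step here, Proposition \ref{create}, creates such powers without changing the value of the product.

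\medskip

Section \ref{groups} gathers the known facts that we use. Section \ref{semi} establishes the closure properties of semilinear sets. The two theorems are proved in Section \ref{control}, and the corollaries in Section \ref{appl}.

\section{Algebraic Groups over Local Fields}\label{groups}

For this section the reader may consult \cite{BT}, \cite{Ti} and \cite{Re}. All objects attached to $G$ are products of those attached to its factors.

\subsection{Decompositions of $G$}

Let $M$ be the centralizer of the chosen split torus, $P=MN$ a minimal parabolic subgroup, and $N^-$ the unipotent radical of its opposite. Let $K$ be the stabilizer of a special point in the corresponding apartment of the extended building. It is compact and open. It contains the maximal compact subgroup $M_0$ of $M$ and representatives of the Weyl group $W$, which normalize $\Lambda$.

The group $\Lambda$ is central in $M$, and $M_0\Lambda$ has finite index. The inclusion of $\Lambda$ in $\Lambda\otimes\mathbb{R}$ extends to a homomorphism $\nu:M\to\Lambda\otimes\mathbb{R}$ with kernel $M_0$. We regard a root as a linear form, with $\alpha(\chi(\varpi))=\langle\alpha,\chi\rangle$, and put
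\[
M^+=\{m\in M:\alpha(\nu(m))\geq0\text{ for all }\alpha>0\},\qquad\Lambda^+=\Lambda\cap M^+.
\]

\begin{description}
\item[(A) Iwasawa and Cartan decompositions.] We have $G=KP=KM^+K$, and $\kappa(KmK)=\nu(m)$ is well defined for $m\in M^+$. If $c,c'$ range over a compact set, then $\kappa(cgc')-\kappa(g)$ is bounded uniformly in $g$. In particular $G/\Lambda N$ is compact, and $G=C\Lambda^+C$ for a compact set $C$.

\item[(B) Iwahori factorization.] The identity has a basis of neighborhoods consisting of open normal subgroups $U$ of $K$ such that $U=(U\cap N)(U\cap M)(U\cap N^-)$, the group $M$ normalizes $U\cap M$, and
\[
m(U\cap N)m^{-1}\subset U,\qquad m^{-1}(U\cap N^-)m\subset U\qquad(m\in M^+).
\]
The Moy--Prasad subgroups of positive depth are such a basis \cite{MP}. We call these subgroups \textbf{good}. For $m,m'\in M^+$ they satisfy $UmUm'U=Umm'U$ and $\vol(UmU)=\delta(m)\vol(U)$, where $\delta:M\to\QQ_{>0}$ is a homomorphism. The group $N$ is the directed union of the compact groups $a^{-1}(U\cap N)a$, $a\in\Lambda^+$.

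\item[(C) Bruhat cells.] Let $Q=M_QN_Q$ be a standard parabolic subgroup. Multiplication maps $N_Q^-\times M_Q\times N_Q$ homeomorphically onto an open dense subset of $G$. Moreover $G=\bigcup_{w\in W}N^-MNw$.

\item[(D) Root filtration.] There are closed normal subgroups $1=N_0\subset N_1\subset\cdots\subset N_b=N$ of $P$ such that each $Z_j=N_j/N_{j-1}$ is central in $N/N_{j-1}$ and is a finite-dimensional vector space over one of the fields $k_i$. An element $a\in\Lambda$ acts on $Z_j$ as the scalar $\varpi^{\alpha_j(a)}$, for a positive root $\alpha_j$. If $\alpha_j(a)=0$, every element of $Z_j$ has a lift that commutes with $a$.
\end{description}

The filtration in (D) is obtained by adding the root groups in order of decreasing height. By (B), the conjugates $sns^{-1}$ and $s^{-1}n^-s$ stay bounded when $s\in\Lambda^+$ and $n\in N$, $n^-\in N^-$ are bounded.

Every element of $\Lambda$ is conjugate under $K$ to an element of $\Lambda^+$. So if $y=cac^{-1}$ with $a\in\Lambda$, and $U$ is the conjugate by $c$ of a good subgroup, then
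\begin{equation}\label{tidy}
Uy^iUy^jU=Uy^{i+j}U\qquad(i,j\geq0).
\end{equation}

\subsection{The Hecke algebra}

Let $\mathcal{H}(G,U)$ be the convolution algebra of compactly supported complex functions that are bi-invariant under a compact open subgroup $U$. For a reductive group over a local field, Bernstein's uniform admissibility theorem \cite{Be} says that $\dim V^U$ is bounded as $V$ runs over the irreducible smooth representations. These representations separate the elements of $\mathcal{H}(G,U)$; see \cite{Re}.

\begin{lemma}\label{perm}
Let $U$ be a compact open subgroup of $G$. For every large enough $n$ and all $g_1,\dots,g_n\in G$ there is a permutation $\sigma\neq1$ with
\[
g_1\cdots g_n\in Ug_{\sigma(1)}Ug_{\sigma(2)}\cdots Ug_{\sigma(n)}U.
\]
\end{lemma}

\begin{proof}
We may shrink $U$ to a product of subgroups of the factors of $G$. Then $\mathcal{H}(G,U)$ is the tensor product of their Hecke algebras, so it embeds in a product of matrix algebras of bounded size. For large $n$ it therefore satisfies the identity
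\[
\sum_\sigma\operatorname{sgn}(\sigma)\,\phi_{\sigma(1)}*\cdots*\phi_{\sigma(n)}=0,
\]
because an alternating $n$-linear map vanishes on a space of dimension less than $n$. Take for $\phi_t$ the characteristic function of $Ug_tU$. Each convolution is positive on the corresponding product of double cosets and zero elsewhere. The term $\sigma=1$ does not vanish at $g_1\cdots g_n$, so some other term does not vanish there.
\end{proof}

\section{Semilinear Sets}\label{semi}

Our sources on Presburger sets are \cite{GS} and \cite{ES}. They are the sets definable in $(\ZZ,+,\leq)$, so they are closed under Boolean operations and under images and preimages by integral affine maps. Each of them is a finite disjoint union of sets $v_0+\NN v_1+\cdots+\NN v_l$ with linearly independent \textbf{periods} $v_1,\dots,v_l$.

\subsection{Cartan coordinates}

\begin{lemma}\label{test}
If $C,C'\subset G$ are compact and open, then $\{(s,s')\in\Lambda^2:s'\in CsC'\}$ is a Presburger set.
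\end{lemma}

\begin{proof}
Split $\Lambda$ into Weyl chambers and absorb representatives of $W$ into $C$ and $C'$. This reduces us to $s,s'\in\Lambda^+$. By (A), the relation then forces $s'=as$ with $a$ in a finite subset of $\Lambda$. Now $as\in CsC'$ means that $sC's^{-1}$ meets $C^{-1}a$. So it suffices to show that
\[
E=\{s\in\Lambda^+:sXs^{-1}\cap Y\neq\emptyset\}
\]
is Presburger for all compact open $X,Y$. Fix a good $U$ with $UX=X$ and $YU=Y$. For each simple root $\alpha$ choose $z_\alpha\in\Lambda^+$ on which $\alpha$ is positive and the other simple roots vanish. We claim that, for some integer $T$,
\begin{equation}\label{mono}
s\in E\text{ and }\alpha(s)\geq T\quad\Longrightarrow\quad sz_\alpha\in E.
\end{equation}

Otherwise there are $\alpha$ and $s_i\in E$ with $\alpha(s_i)\to\infty$ and $s_iz\notin E$, where $z=z_\alpha$. Choose $x_i\in X$ with $y_i=s_ix_is_i^{-1}\in Y$. We may assume $x_i\to x$ and $y_i\to y$. Let $Q$ be the maximal standard parabolic subgroup obtained by omitting $\alpha$. Then $z$ centralizes $M_Q$. Every root $\beta$ of $N_Q$ satisfies $\beta(s_i)\geq\alpha(s_i)$. Hence conjugation by $s_i$ on $N_Q$, and by $s_i^{-1}$ on $N_Q^-$, tends to $1$ uniformly on compact sets.

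Pick a point $\xi$ of the flag manifold $G/Q$ such that $\xi$ and $y\xi$ both lie in the open dense cell $N_Q^-Q/Q$. Passing to the limit in $x_is_i^{-1}\xi=s_i^{-1}y_i\xi$ gives $x\in Q$. By (C), for large $i$ we can write $x_i=n_i^-m_in_i$ in $N_Q^-M_QN_Q$, with $n_i^-\to1$ and $n_i$ bounded. Eventually $n_i^-\in U$ and $s_in_is_i^{-1}\in U$. By (B), the element $x_i'=(z^{-1}n_i^-z)m_in_i$ then lies in $Ux_i\subset X$, and
\[
(s_iz)x_i'(s_iz)^{-1}=(s_in_i^-m_is_i^{-1})\,z(s_in_is_i^{-1})z^{-1}\in y_iU\subset Y.
\]
This contradiction proves (\ref{mono}).

Elements of $\Lambda$ killed by all roots are central in $G$. Thus $E$ is the preimage of its image $E'$ under $s\mapsto(\alpha(s))_{\alpha\text{ simple}}$. Cover the non-negative vectors by finitely many boxes $\prod_\alpha I_\alpha$, where $I_\alpha$ is a single integer or a progression $t+\alpha(z_\alpha)\NN$ with $t\geq T$. Each box is a copy of some $\NN^l$, and by (\ref{mono}) it meets $E'$ in an upward closed set. By Dickson's lemma such a set has finitely many minimal elements, so it is Presburger.
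\end{proof}

\begin{proposition}\label{twothree}
Conditions (2) and (3) of Theorem \ref{main} are equivalent.
\end{proposition}

\begin{proof}
A set $CLC'$ is bi-invariant under every small enough compact open subgroup. It contains $csc'$ exactly when $s\in(c^{-1}C)s_1(C'c'^{-1})$ for some $s_1\in L$. By Lemma \ref{test}, (2) implies (3).

Conversely, let $X$ satisfy (3) and be $U$-bi-invariant. By (A), $G=UF\Lambda FU$ for a finite set $F$. So $X$ is the union, over $f,f'\in F$, of the sets $Uf\{s\in\Lambda:fsf'\in X\}f'U$.
\end{proof}

\subsection{The action of $\Lambda$ on the right}

The next lemma is a group-theoretic version of a familiar property of Euclidean buildings: an apartment is covered by finitely many sectors based at any given point.

\begin{lemma}\label{sector}
There are a compact set $C$ and a cover $G=\bigcup_{w\in W}G_w$ with the following property. If $t\in\Lambda$ and $x$, $xt$ lie in the same $G_w$, then $x=csc'$ with $s\in\Lambda$ and $c,\,c',\,t^{-1}c't\in C$.
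\end{lemma}

\begin{proof}
Put $N^w=w^{-1}Nw$. For a compact set $C_0$ let
\[
G_w=\{csn:c\in C_0,\ s^{-1}\in w^{-1}\Lambda^+w,\ n\in N^w\cap C_0\}.
\]
By (A), every $x\in G$ equals $c_1sc_2$ with $s^{-1}\in\Lambda^+$ and $c_1,c_2$ bounded. By (C) and compactness, $c_2=n^-mnw$ with $w\in W$ and $n^-,m,n$ bounded. Then
\[
x=(c_1\,sn^-s^{-1}\,mw)(w^{-1}sw)(w^{-1}nw),
\]
and the first and last factors are bounded. So the $G_w$ cover $G$ if $C_0$ is large.

Suppose that $x=csn$ and $xt=\tilde c\tilde s\tilde n$ are as in the definition of $G_w$. Then $\tilde c^{-1}c$ is a bounded element of $N^wM$, say $n'm'$ with $n'$ bounded. From $n'(m'st)(t^{-1}nt)=\tilde s\tilde n$ we obtain $m'st=\tilde s$ and
\[
t^{-1}nt=(\tilde s^{-1}n'^{-1}\tilde s)\,\tilde n.
\]
This is bounded because $\tilde s^{-1}\in w^{-1}\Lambda^+w$. Take $c'=n$.
\end{proof}

\begin{proposition}\label{ray}
If $X$ is semilinear, $a\in\Lambda$, and $C'$ is compact and open, then $Xa^{\NN}C'$ is semilinear.
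\end{proposition}

\begin{proof}
Choose a good $U$ under which $X$ and $C'$ are bi-invariant. It is enough to treat $Xa^{\NN}U$. Enlarge the set $C$ of Lemma \ref{sector} so that $C=UF=FU$ with $F$ finite.

Let $Z$ be semilinear and $U$-bi-invariant. Denote by $Z'$ the set of all $za^n$, where $n\geq0$, $z=csc'\in Z$, $s\in\Lambda$ and $c,\,c',\,a^{-n}c'a^n\in C$. Since $za^n=c(sa^n)(a^{-n}c'a^n)$, we have
\[
UZ'U=\bigcup_{f,f',f''\in F}Uf\,\{sa^n:n\geq0,\ fsf'\in Z,\ f'Ua^n\cap a^nf''U\neq\emptyset\}\,f''U.
\]
The condition on $s$ is Presburger by Proposition \ref{twothree}, and the condition on $n$ is Presburger by Lemma \ref{test}. Hence $\Phi(Z)=Z\cup UZ'U\cup ZaU$ is again semilinear and $U$-bi-invariant. By (\ref{tidy}), all iterates $\Phi^j(X)$ lie in $Xa^{\NN}U$.

Conversely, let $x\in X$ and $n\geq0$. Color each $j\in\{0,\dots,n\}$ by some $w$ with $xa^j\in G_w$. Start at $0$, jump to the last index of the same color, advance by one unless $n$ has been reached, and repeat. A color that has been left never returns, so $n$ is reached in at most $2|W|$ moves. If a move leads from $i$ to $j$ and $xa^i\in Z$, then $xa^j\in\Phi(Z)$; for jumps this is Lemma \ref{sector}. Therefore $Xa^{\NN}U=\Phi^{2|W|}(X)$.
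\end{proof}

\section{Semigroups and Control Theory}\label{control}

A \textbf{control system} is a finite directed graph whose edges are labelled by compact open subsets of $G$. We fix one, together with a compact open subgroup $U$ under which all labels are bi-invariant. An element is \textbf{read} on a path if it belongs to the ordered product of the labels of the path.

For $n\geq1$, let $R^n_{ij}$ be the set of elements read on paths of length $n$ from $i$ to $j$. Put $R^0_{ii}=U$, $R^0_{ij}=\emptyset$ for $i\neq j$, and $R_{ij}=\bigcup_{n\geq0}R^n_{ij}$. A \textbf{loop} is an element $y$, given together with a vertex $i(y)$ and a length $\ell(y)\geq1$, such that $y\in R^{\ell(y)}_{i(y)i(y)}$.

\subsection{The subgroup $\Lambda N$}

Let $H=\Lambda N$ and let $\pi:H\to\Lambda$ be the projection. The compact space $G/H$ fibers over the flag manifold $G/P$. Following a point of it along a trajectory will turn the system into one with labels in $H$. We need two lemmas on this solvable group.

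\begin{lemma}\label{jordan}
Every $h\in H$ is a product $h_sh_u$ of commuting elements, with $h_u\in N$ and $h_s$ conjugate under $N$ to $\pi(h)$.
\end{lemma}

\begin{proof}
Let $a=\pi(h)$ and let $Z(a)$ be its centralizer in $N$. We show by descending induction on $j$ that $h$ is conjugate under $N$ to an element of $aZ(a)N_j$. The case $j=0$ is the lemma.

Suppose $h=anz$ with $n\in Z(a)$ and $z\in N_j$. If $\alpha_j(a)=0$, then $z\in Z(a)N_{j-1}$ by (D). Otherwise, conjugation by $x\in N_j$ adds $(\varpi^{-\alpha_j(a)}-1)x$ to the class of $z$ in $Z_j$, and we can choose $x$ so that the sum is zero.
\end{proof}

Reordering a product in $H$ changes its value by an element of $N$. The following lemma says that, among many such errors of bounded size, some can be made to cancel.

\begin{lemma}\label{zerosum}
Let $C\subset H$ be compact and let $V$ be a compact open subgroup of $N$. There is an integer $q$ with the following property. Given $b_1,\dots,b_q,b'_1,\dots,b'_q\in C$ with $\pi(b'_t)=\pi(b_t)$, there is a non-empty set $J\subset\{1,\dots,q\}$ such that
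\[
b_1b_2\cdots b_q\in Vb_1^JVb_2^J\cdots Vb_q^JV,
\]
where $b_t^J=b'_t$ for $t\in J$ and $b_t^J=b_t$ otherwise.
\end{lemma}

\begin{proof}
We prove the statement modulo $N_j$ by descending induction on $j$. Modulo $N$ it holds with $q=1$. Assume that it holds modulo $N_j$ with the integer $q$.

The image of $V\cap N_j$ in $Z_j$ is open, so it contains a lattice $\mathcal{L}$ over the ring of integers. The image of the compact set $N_j\cap V(CV)^q(C^q)^{-1}$ lies in a larger lattice $\mathcal{L}'$. Put $D=[\mathcal{L}':\mathcal{L}]$. We show that $Dq$ works modulo $N_{j-1}$.

Divide the $Dq$ indices into $D$ consecutive groups of size $q$, and let $B_\tau$ be the product of the $b_t$ in group $\tau$. The induction hypothesis gives a modified product $B'_\tau=z_\tau B_\tau$, with $z_\tau\in N_j$. It is obtained by inserting elements of $V$ and replacing at least one $b_t$ by $b'_t$. The class $\bar z_\tau\in Z_j$ lies in $\mathcal{L}'$.

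Let $e_\tau=\alpha_j(\pi(B_1\cdots B_{\tau-1}))$, and let $e=e_{\tau_0}$ be the least of these integers. Modulo $N_{j-1}$, replacing $B_\tau$ by $B'_\tau$ for all $\tau$ in a set $I$ multiplies $B_1\cdots B_D$ on the left by
\[
\zeta_I=\sum_{\tau\in I}\varpi^{e_\tau}\bar z_\tau\in\varpi^e\mathcal{L}'.
\]
The group $\varpi^e\mathcal{L}'/\varpi^e\mathcal{L}$ has order $D$, so two of the $D+1$ partial sums of $\sum_\tau\varpi^{e_\tau}\bar z_\tau$ agree in it. Hence $\zeta_I\in\varpi^e\mathcal{L}$ for some non-empty interval $I$.

Make the replacements indexed by $I$. In front of group $\tau_0$, insert an element of $V\cap N_j$ with class $-\varpi^{-e}\zeta_I\in\mathcal{L}$. The insertion contributes $-\zeta_I$, so the product is unchanged modulo $N_{j-1}$.
\end{proof}

\subsection{Periodic controls}

\begin{proposition}\label{create}
There is a finite set $\mathcal{Y}$ of loops, each conjugate to an element of $\Lambda$, with the following property. For every $m\geq1$ there is $n_0\geq1$ such that, for all $i,j$, each $g\in R^{n_0}_{ij}$ satisfies
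\[
g\in R^{n'}_{i\,i(y)}\;y^m\;R^{n''}_{i(y)\,j}
\]
for some $y\in\mathcal{Y}$ and $n',n''\geq0$ with $n'+m\ell(y)+n''=n_0$.
\end{proposition}

It is essential that $\mathcal{Y}$ does not depend on $m$.

\medskip

\begin{proof}
There are three steps. We pass to a graph with labels in $H$, choose the loops, and rearrange a long path.

(1) Choose a finite set $F$ with $G=UFH$, and put $V=N\cap\bigcap_{f\in F}f^{-1}Uf$. Define a graph $\mathcal{G}$ with vertices $(i,f)$, $f\in F$, as follows. For each edge from $i$ to $j$ with label $\Sigma$, all $f,f'\in F$ and each $a\in\Lambda$, draw an edge from $(i,f)$ to $(j,f')$ with label $aN\cap f^{-1}\Sigma f'$, provided this set is non-empty. The graph $\mathcal{G}$ is finite. Its labels are compact and $V$-bi-invariant, and $\pi$ is constant on each of them.

If $h$ is read on a path of length $n$ from $(i,f)$ to $(j,f')$, then $fhf'^{-1}\in R^n_{ij}$. Conversely, let $g=g_1\cdots g_n$ be read on a path of the original system. Put $u_n=1$, take any $f_n\in F$, and write successively, for $t=n,\dots,1$,
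\[
g_tu_tf_t=u_{t-1}f_{t-1}h_t\qquad(u_{t-1}\in U,\ f_{t-1}\in F,\ h_t\in H).
\]
Then $h_1\cdots h_n$ is read on a path of $\mathcal{G}$ from $(i,f_0)$ to $(j,f_n)$, and
\begin{equation}\label{lift}
g=u_0f_0\,h_1\cdots h_n\,f_n^{-1}.
\end{equation}

(2) Let $v$ be the number of vertices of $\mathcal{G}$. Call a closed path \emph{short} if its length is between $1$ and $v$. For each short $\gamma$, based at $(i,f)$, choose an element $h=h_sh_u$ read on $\gamma$ and decomposed as in Lemma \ref{jordan}. Since $h_u$ lies in a compact subgroup of $N$, we have $h_u^d\in V$ for some $d\geq1$. We take the same $d$ for all $\gamma$. Then $\hat y_\gamma=h_s^d=h^dh_u^{-d}$ is read on $\gamma^d$. So $y_\gamma=f\hat y_\gamma f^{-1}$ is a loop at $i$ of length $d|\gamma|$, and it is conjugate to an element of $\Lambda$. Let $\mathcal{Y}$ be the set of these loops.

(3) Every path of length $v$ contains a short closed subpath. So, given $m$, there is $\ell\geq1$ such that every path of length $\ell$ contains $dm$ non-overlapping occurrences of a single short $\gamma$. Move them all next to the first one. The new path contains $\gamma^{dm}$. It has the same endpoints and the same edges, counted with multiplicity.

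Thus, for each $b$ read on the old path, some $b'=h'\hat y_\gamma^{\,m}h''$ is read on the new one. Here $h'$ and $h''$ are read on the parts before and after $\gamma^{dm}$, an empty part contributing $1$. Since $\Lambda$ is abelian, $\pi(b')=\pi(b)$.

Let $C$ be the compact set of all elements read on paths of length $\ell$ in $\mathcal{G}$. Take $q$ from Lemma \ref{zerosum} and put $n_0=q\ell$. For $g\in R^{n_0}_{ij}$, cut the product in (\ref{lift}) into $q$ pieces $b_1,\dots,b_q$ of length $\ell$, and choose $b'_1,\dots,b'_q$ as above. By the lemma we may replace at least one $b_t$ by $b'_t$, and insert elements of $V$ between the pieces, without changing the product. The insertions do not split the factor $\hat y_\gamma^{\,m}$ of $b'_t$. Since $fVf^{-1}\subset U$ for all $f\in F$, step (1) turns the new product into the required expression for $g$.
\end{proof}

The next lemma shows that many long powers of one element can always be made more unequal.

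\begin{lemma}\label{pump}
Let $y$ be conjugate to an element of $\Lambda$. For every large enough $m$, all $x_1,\dots,x_{m-1}\in G$ and all integers $n_1,\dots,n_m\geq m$, we have
\[
y^{n_1}x_1y^{n_2}\cdots x_{m-1}y^{n_m}\in(Uy^{n'_1}U)\,x_{\sigma(1)}\,(Uy^{n'_2}U)\cdots x_{\sigma(m-1)}\,(Uy^{n'_m}U)
\]
for a permutation $\sigma$ and integers $n'_t\geq1$ with $\sum n'_t=\sum n_t$ and $\sum(n'_t)^2>\sum n_t^2$.
\end{lemma}

\begin{proof}
We may shrink $U$ so that (\ref{tidy}) holds. Take $m$ so large that Lemma \ref{perm} applies to $m-1$ factors.

Let $r_1,\dots,r_m$ be the numbers $0,\dots,m-1$, arranged so that $r_t<r_u$ implies $n_t\geq n_u$. Put $s_t=n_t-r_t\geq1$. Then $r_t<r_u$ implies $s_t>s_u$. Our product equals
\[
y^{s_1}\,w_1\cdots w_{m-1}\,y^{r_m},\qquad w_t=y^{r_t}x_ty^{s_{t+1}}.
\]
Apply Lemma \ref{perm} to the $w_t$, obtaining $\sigma\neq1$, and merge adjacent powers by (\ref{tidy}). Up to order, the new exponents are $s_t+r_{\rho(t)}$, where $\rho$ is the permutation of $\{1,\dots,m\}$ given by
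\[
\rho(1)=\sigma(1),\quad\rho(\sigma(j)+1)=\sigma(j+1)\ \ (1\leq j\leq m-2),\quad\rho(\sigma(m-1)+1)=m.
\]
If $\rho$ were the identity, $\sigma$ would be too. The sequences $(s_t)$ and $(r_t)$ are strictly oppositely ordered, so the rearrangement inequality gives $\sum s_tr_{\rho(t)}>\sum s_tr_t$. Thus the sum of the exponents is unchanged and the sum of their squares increases.
\end{proof}

\subsection{Bounded switching}

Fix $\mathcal{Y}$ as in Proposition \ref{create}. A \textbf{program} from $i$ to $j$ consists of vertices $i=i_0,i_1,\dots,i_p=j$ and factors $g_1,\dots,g_p$. Each factor $g_t$ is marked as one of the following:
\begin{enumerate}
\item a \textbf{step}, of duration $1$: an element of the label of an edge from $i_{t-1}$ to $i_t$;
\item a \textbf{correction}, of duration $0$: an element of $U$, with $i_{t-1}=i_t$;
\item a \textbf{$y$-block}, of duration $e\ell(y)$: a power $y^e$ with $y\in\mathcal{Y}$, $e\geq1$ and $i_{t-1}=i_t=i(y)$.
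\end{enumerate}
If the total duration is $n$, the \textbf{value} $g_1\cdots g_p$ belongs to $R^n_{ij}$.

\begin{theorem}\label{program}
There is an integer $h$ such that, for all $i,j,n$, every $g\in R^n_{ij}$ is the value of a program from $i$ to $j$ of duration $n$ with at most $h$ factors.
\end{theorem}

\begin{proof}
Choose $m$ so that Lemma \ref{pump} holds for all $y\in\mathcal{Y}$, and then take $n_0$ from Proposition \ref{create}. Consider the programs from $i$ to $j$, of duration $n$ and value $g$, in which each $y\in\mathcal{Y}$ has at most $m$ blocks. There is one without blocks. Define the \emph{energy} of a program as the sum of the squares of the exponents of its blocks. It is at most $n^2$, so we may choose a program of maximal energy.

Suppose that it has $n_0$ consecutive steps separated only by corrections. By Proposition \ref{create}, this part can be rewritten with the same value and duration, using steps, corrections and one new block $y^m$. There are three cases.
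\begin{enumerate}
\item There were fewer than $m$ blocks of $y$. Then the rewritten program is allowed and has larger energy.
\item There were $m$ blocks of $y$, and one of them has exponent less than $m$. We rewrite the program and expand that block into steps. Again the energy increases.
\item There were $m$ blocks of $y$, all with exponent at least $m$. We apply Lemma \ref{pump} to the original program, with $x_t$ the value of the part between the $t$-th and the $(t+1)$-st block of $y$. Each of these parts leads from $i(y)$ to $i(y)$, so permuting them gives a program. Its value and duration are the same, the other blocks keep their exponents, and the energy increases.
\end{enumerate}
Each case contradicts maximality. So there are at most $m|\mathcal{Y}|$ blocks and fewer than $n_0(m|\mathcal{Y}|+1)$ steps. After merging adjacent corrections, the number of factors is bounded.
\end{proof}

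\begin{proof}[Proof of Theorem \ref{switch}]
Apply Theorem \ref{program} to the system with one vertex and one edge, labelled $\Sigma$. Expand the first and last copy of $y$ in each block into steps. Every correction can then be absorbed into a neighboring step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1)$\Rightarrow$(2). Let $X$ be built from finitely many compact open sets, all bi-invariant under $U$. By induction on its construction, $X=R_{ij}$ for a control system with source $i$ and target $j\neq i$. Indeed, a compact open set needs one edge. For a union, join a new source to the two sources and the two targets to a new target. For a product, join the first target to the second source. For a generated semigroup, join the target to the source. All new edges are labelled $U$.

Take a program from $i$ to $j$. Insert corrections at both ends and between all its factors, and let all steps, corrections and exponents vary. Since every loop in $\mathcal{Y}$ is conjugate into $\Lambda$, the values form a subset of $R_{ij}$ of the form
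\[
C_0\,a_1^{\NN}\,C_1\cdots a_l^{\NN}\,C_l,
\]
with $a_t\in\Lambda$ and $C_t$ compact and open. By Theorem \ref{program}, finitely many of these subsets cover $R_{ij}$. Each is semilinear, by repeated use of Proposition \ref{ray}.

(2)$\Rightarrow$(1). After splitting $L$ into Weyl chambers, it suffices to treat $Cs_0s_1^{\NN}\cdots s_l^{\NN}C'$ with $s_0s_1^{\NN}\cdots s_l^{\NN}\subset\Lambda^+$. This inclusion forces every $s_t$ into $\Lambda^+$. If $U$ is good and small, (B) shows that the set equals
\[
(Cs_0U)\,\bigl(U\cup\langle Us_1U\rangle\bigr)\cdots\bigl(U\cup\langle Us_lU\rangle\bigr)\,C',
\]
which is reachable.

(2)$\Leftrightarrow$(3) is Proposition \ref{twothree}.

Now let $G=\mathbf{G}(k)$, with $k$ finite over $\QQ_p$ and ring of integers $\mathcal{O}$. The semialgebraic sets are the sets definable in the field $k$ with parameters \cite{Ma,PR}. So they include the compact open subsets of $G$, and they are closed under products. The image of a semialgebraic subset of $(k^\times)^r$ under the valuation is a Presburger set \cite{Cl}.

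Identify the split torus with $(k^\times)^r$ and put $A_e=(1+\varpi^e\mathcal{O})^r$ for $e\geq1$. The subgroup $\Lambda A_e$ has finite index in the torus, so it is a finite union of cosets of the group of $n$-th powers for some $n$. Hence it is semialgebraic. So is $LA_e$ for every Presburger $L\subset\Lambda$, since inequalities and congruences on valuations are definable.

For large $e$ we have $CLC'=C(LA_e)C'$, so (2) implies (4). Conversely, let $X$ be semialgebraic and $U$-bi-invariant, and choose $e$ with $cA_ec^{-1}\subset U$. Then $\{s\in\Lambda:csc'\in X\}$ is the image of $\{t\in\Lambda A_e:ctc'\in X\}$ under the valuation. So (4) implies (3).
\end{proof}

\section{Growth and Arithmetic Semigroups}\label{appl}

\subsection{The powers of a compact open set}

\begin{proof}[Proof of Corollary \ref{growth}]
(1) Let $k$ be a local field. The semigroup generated by $\Sigma\times\varpi\mathcal{O}^\times$ in $G\times k^\times$ is $\bigcup_{n\geq1}\Sigma^n\times\varpi^n\mathcal{O}^\times$. Apply Theorem \ref{main} to it.

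(2) Choose a good $U$ under which $\Sigma$ is bi-invariant, and normalize $\vol(U)=1$. Fix finite sets of representatives $F$ for $K/U$ and $\Omega$ for $M/M_0\Lambda$. By (A), every double coset of $U$ has the form
\[
Uf\,\omega s\,f'U\qquad(f,f'\in F,\ \omega\in\Omega,\ s\in\Lambda,\ \omega s\in M^+).
\]
It determines $\omega$ and $s$. Its volume is $\delta(\omega s)$, because $K$ normalizes $U$.

Order the pairs $(f,f')$ and represent each double coset by the first possible pair. By Lemma \ref{test}, being the first pair is a Presburger condition on $s$. Together with (1), this expresses the series as a finite sum of terms
\[
\delta(\omega)\sum_{(s,n)\in E}\delta(s)t^n,
\]
where $E\subset\Lambda\times\ZZ_{\geq1}$ is Presburger. Decompose $E$ disjointly into sets with linearly independent periods $(s_j,n_j)$. Since $\Sigma^n$ is compact, $E$ has finitely many points for each $n$, so all $n_j\geq1$. Each piece contributes a monomial divided by $\prod_j(1-\delta(s_j)t^{n_j})$.

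For a graph with base vertex $o$, take $\Sigma=\{g:d(o,go)\leq1\}$. The ball of radius $n$ then has $\vol(\Sigma^n)/\vol(G_o)$ vertices.

(3) We first recall why, for all $g,g'\in G$, some $u\in U$ satisfies
\begin{equation}\label{add}
\kappa(gug')=\kappa(g)+\kappa(g')+O(1).
\end{equation}
Write $g\in Uf_1sf_2U$ and $g'\in Uf_3s'f_4U$, with $s,s'\in\Lambda^+$ and the $f_i$ in a fixed finite set. For each pair $(f_2,f_3)$, fix a point $nmn^-$ of the open set $f_2Uf_3$ that lies in the dense cell $NMN^-$. Then $s\,nmn^-\,s'=(sns^{-1})\,m\,ss'\,(s'^{-1}n^-s')$, and (\ref{add}) follows from (A).

By (1) and the parametrization in (2), the set $\{(\kappa(g),n):g\in\Sigma^n\}$ is Presburger in the lattice $\nu(M)\times\ZZ$. Let $(\lambda_j,\ell_j)$ be all the periods in a decomposition of it. As before $\ell_j\geq1$. Let $J$ be the convex hull of the rational points $\lambda_j/\ell_j$. Then $\kappa(\Sigma^n)\subset nJ+O(1)$.

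Conversely, for each $j$ there is $b_j\geq1$ such that, for every $t\geq0$, the set $\Sigma^{b_j+t\ell_j}$ contains an element with Cartan projection $t\lambda_j+O(1)$. Let $x=\sum\theta_j\lambda_j/\ell_j$ be a convex combination, and let $n\geq b=\sum b_j$. Take these elements for $t_j=\lfloor\theta_j(n-b)/\ell_j\rfloor$ and multiply them using (\ref{add}). After appending a bounded number of elements of $\Sigma$, we obtain $g\in\Sigma^n$ with $\kappa(g)=nx+O(1)$.
\end{proof}

\subsection{Subsemigroups of $\SL_d(\QQ)$}

\begin{proof}[Proof of Corollary \ref{arith}]
Let $\Pi$ be a non-empty finite set of primes containing the divisors of the level and of all denominators in the given matrices. The group $\Delta=\SL_d(\ZZ[1/p:p\in\Pi])$ is dense in $G=\prod_{p\in\Pi}\SL_d(\QQ_p)$. Let $U$ be the principal congruence subgroup of the given level in $K=\prod_{p\in\Pi}\SL_d(\ZZ_p)$. Then $\Gamma=\Delta\cap U$ is dense in $U$, so $UxU=\Gamma xU$ for all $x\in G$. Using this from left to right gives
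\begin{equation}\label{dense}
\Delta\cap Ux_1U\cdots x_nU=\Gamma x_1\Gamma\cdots x_n\Gamma\qquad(x_1,\dots,x_n\in\Delta).
\end{equation}
In particular $\mathcal{S}=\Delta\cap\langle\Sigma\rangle$, where $\Sigma=U\cup Ug_1U\cup\cdots\cup Ug_bU$.

(1) Take $h$ and $\mathcal{Y}$ from Theorem \ref{switch}. For $y\in\mathcal{Y}$, choose a compact open subgroup $U_y\subset U$ satisfying (\ref{tidy}) and an element $\gamma_y\in\Delta\cap U_yy$. Then $\gamma_y\in\mathcal{S}$ and $Uy^nU=U\gamma_y^nU$ for all $n\geq0$. Theorem \ref{switch} and (\ref{dense}) now give
\[
\mathcal{S}=\Bigl(\Gamma\,g_1^{\NN}\cdots g_b^{\NN}\prod_{y\in\mathcal{Y}}\gamma_y^{\NN}\Bigr)^h\,\Gamma.
\]
For $d\geq3$ the group $\SL_d(\ZZ)$ is a product of finitely many cyclic groups \cite{CK}, and this property passes to subgroups of finite index. A cyclic group has the form $\gamma^{\NN}(\gamma^{-1})^{\NN}$, so the assertion follows.

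(2) The elements of $\mathcal{S}$ can be enumerated. It suffices to give a procedure that halts exactly when $g\notin\mathcal{S}$.

Compute representatives $F\subset\SL_d(\ZZ)$ of $K/U$, with $1\in F$. A triple $\xi=(f,s,f')\in F\times\Lambda\times F$ names the double coset $[\xi]=Ufsf'U$, and every double coset has a name. Write $\xi\to\eta$ if $[\eta]\subset[\xi]\Sigma$.

For fixed elements of $F$, this relation is a finite union of conjunctions, over $p\in\Pi$, of relations $s'_p\in Cs_pC'$. Here $C$ and $C'$ are explicit compact open subsets of $\SL_d(\QQ_p)$, bi-invariant under the $p$-component of $U$. Each such relation is Presburger by Lemma \ref{test}. It is also given by an explicit first-order formula in the valued field $\QQ_p$. Indeed, let $e\geq1$ be at least the valuation of the level. Then a diagonal matrix with entries $p^{n_i}$ may be replaced by any diagonal matrix of determinant $1$ with entries in $p^{n_i}(1+p^e\ZZ_p)$, and the subgroup $p^{\ZZ}(1+p^e\ZZ_p)$ is definable. The theory of the valued field $\QQ_p$ is decidable \cite{AK}. So we can find a Presburger formula for $\to$ by trial, and likewise a name $\xi_g$ for $UgU$.

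Now search for a Presburger set of triples that contains $(1,1,1)$, is stable under $\to$, and omits $\xi_g$. These conditions are decidable in Presburger arithmetic. A set with the first two properties contains all names of all double cosets in $\langle\Sigma\rangle$, so success proves $g\notin\mathcal{S}$. Conversely, the set of all these names is Presburger by Theorem \ref{main}. So the search succeeds whenever $g\notin\mathcal{S}$.
\end{proof}

\subsection{The hypotheses}

Compact generation cannot be omitted. If $v$ is the valuation of $k$, the open subsemigroup $\{(x,y):0\leq v(x)\leq\sqrt2\,v(y)\}$ of $(k^\times)^2$ is not semilinear. Nor can the congruence subgroup be omitted from Corollary \ref{arith}, since $\SL_4(\ZZ)$ has finitely generated subgroups with undecidable membership problem \cite{Mi}.

Semialgebraicity has no real counterpart, even for a torus. In the subsemigroup of $(\mathbb{R}^\times)^2$ generated by $[2,3]\times[2,5]$, the largest $x$ for a given large $y$ is comparable to $y^{\log_23}$. The exponent is irrational, so this semigroup is not semialgebraic.

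Finally, the elements of $\mathcal{Y}$ cannot always be taken regular. Let $G$ be semisimple, $U$ good, and $a\in\Lambda^+$ a non-trivial element on a wall. Then $Ua^{\NN}U$ is an open semigroup containing a hyperbolic isometry of the building. Every $g\in Ua^nU$ satisfies $\kappa(g^j)=jn\,\kappa(a)$, so none of its elements is regular hyperbolic. The existence of a regular hyperbolic element, which \cite{FM} deduces from that of a hyperbolic one, must therefore be treated as a hypothesis. Our results do not require it.

\end{document}
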